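# Tight Approximation Guarantees for Partially Adaptive Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In *active sequential hypothesis testing* (ASHT), a learner performs noisy actions until it can name the true member of a finite set $H$ of hypotheses with error at most $\delta$. In the *partially adaptive* version, the order of the actions is fixed in advance and only the stopping time depends on the outcomes. Gan, Jia and Li approximated the minimum expected number of actions within a factor $O(s^{-1}(1+\log_{1/\delta}|H|)\log(s^{-1}|H|\log\delta^{-1}))$, where the separation parameter $s$ can be arbitrarily small. For the same noise models we obtain the factor $O(1+\log_{1/\delta}\min\{|H|,R\})$, where $R$ is the ratio of the largest to the smallest prior probability. This factor does not depend on $s$. It is a **constant** for the uniform prior, and a constant for every prior when $\delta\le |H|^{-\Omega(1)}$. Our general bound is optimal up to an absolute constant unless $\mathrm P=\mathrm{NP}$. A greedy variant loses only a further doubly logarithmic factor.

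## 1 Introduction

Suppose a laboratory must decide which of many conditions a specimen has. It has a large menu of noisy tests, and it knows how each test behaves under each condition. It commits to one order of tests for all specimens, but it may stop work on a specimen as soon as the evidence suffices. Which order minimizes the average number of tests?

This is the partially adaptive ASHT problem. Gan, Jia and Li [12] gave its first approximation guarantee, by reducing it to submodular function ranking. To our knowledge this is still the best guarantee, and the journal version [13] also reports guarantees that are logarithmic in $|H|$. At a fixed error level, the factor in [12] grows like $\log^2|H|$. It also grows at least linearly in $s^{-1}$, where $s$ is the smallest nonzero divergence between two hypotheses under any action. One nearly useless action can therefore make the guarantee arbitrarily weak. The dependence on $s$ is singled out in the conclusion of [12] as hard to improve.

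We remove the dependence on $s$, and *we obtain a constant factor whenever the prior is uniform or the error is polynomially small*. For other priors and errors, we show that some dependence on $|H|$ is unavoidable. Table 1 summarizes the results.

| Prior | Error $\delta$ | Gan, Jia and Li [12] | This work, LP | This work, greedy |
|---|---|---|---|---|
| Uniform | Fixed | $O(s^{-1}\log n\,\log(n/s))$ | $O(1)$ | $O(\log\log n)$ |
| Arbitrary | $n^{-\Theta(1)}$ | $O(s^{-1}\log(n/s))$ | $O(1)$ | $O(1)$ |
| Arbitrary | Fixed | $O(s^{-1}\log n\,\log(n/s))$ | $O(\log n)$ | $O(\log n\log\log n)$ |

*Table 1: Approximation factors, with $n=|H|$. In the last row, Theorem 3 gives a conditional lower bound of $\Omega(\log n/(\log\log n)^2)$.*

We measure progress on a hypothesis by the *sum* of its pairwise error bounds. This sum is convex in the numbers of times the actions are used, and it survives rounding at a constant loss. Our main structural result is that every correct sequential algorithm must make this sum small, after rescaling, for nearly all the hypotheses on which it stops early.

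**Related Work.** We draw on three lines of research.

(a) **Sequential testing and active learning.** Chernoff [7] introduced ASHT. Naghshvar and Javidi [19, 20] bounded the optimal cost under several kinds of adaptivity, with bounds that become tight as the error vanishes. Price and Zhou [21] gave an $O(\log|H|)$-competitive algorithm for agnostic active learning, which is a fully adaptive problem with a different noise model. From [12] we take the model, and the idea of giving each hypothesis a cover time before which it cannot be returned.

(b) **Experimental design with a fixed sample size.** Our progress measure is a form of the classical union of Bhattacharyya bounds [15]. The closest use we know is by Krishnamurthy [17]. For Gaussian observations, he bounded the minimax error from both sides by such a sum, and he optimized a fractional design by convex programming. That setting has a single budget for all hypotheses, whereas we need an integral sequence and a different stopping time for each hypothesis. Our lower bound starts from the standard change-of-measure inequality [16]. Summing such inequalities over disjoint error events is also used in pure exploration [6].

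(c) **Min-sum covering.** Constant factors are known for min-sum set cover [11] and for its generalized version [2]. Submodular ranking has a logarithmic factor [1, 14], and it contains set cover. We use three standard devices from this area: geometrically growing budgets [5, 2], a recurrence for the uncovered weight [14], and derandomization by conditional expectations [22]. Our greedy score follows the relative-residual rule of Azar and Gamzu [1].

## 2 Model

Let $H$ be a finite set of at least two hypotheses, with a prior $\pi$, and let $A$ be a finite set of actions. If $h$ is true, each use of action $a$ returns an independent sample from a known distribution $P_{h,a}$ with density $p_{h,a}$. Actions may be repeated. We write $\mathbb P_h$ and $\mathbb E_h$ for probability and expectation under $h$.

**Definition 1.** A **partially adaptive** algorithm consists of a fixed sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of actions, a stopping time $T$, and a rule that returns a hypothesis from the first $T$ outcomes. It achieves **$\delta$-PAC-error** if, under each $h$, it returns $h$ with probability at least $1-\delta$. Its **cost** is $\sum_h\pi(h)\mathbb E_h[T]$.

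Any output rule is allowed. Our algorithms decide by likelihood ratios, as does the algorithm of [12].

The *squared Hellinger distance* between $g$ and $h$ under action $a$ is
$$\rho(g,h;a)=1-\int\sqrt{p_{g,a}\,p_{h,a}}=\frac12\int\big(\sqrt{p_{g,a}}-\sqrt{p_{h,a}}\big)^2\in[0,1].$$
The noise enters our guarantees only through one number $\Gamma\ge1$, which the algorithms need not know.

**Assumption 1.** For all $g,h,a$, we have $\mathrm{KL}(P_{h,a},P_{g,a})\le\Gamma\,\rho(g,h;a)$.

For both families treated in [12], $\Gamma$ is a constant (see Appendix A):

- For Bernoulli outcomes with means in $[\eta,1-\eta]$, one can take $\Gamma=4+2\ln(1/\eta)$.
- For unit-variance Gaussians with means in an interval of length $\Delta$, one can take $\Gamma=4+\Delta^2/2$.

In both cases, distinct means may be arbitrarily close.

**Assumption 2 (Validity).** Any two distinct hypotheses $g,h$ have $\rho(g,h;a)>0$ for some action $a$.

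As in [12], an instance is **$s$-separated** if every nonzero value $\mathrm{KL}(P_{h,a},P_{g,a})$ is at least $s$. In this paper $s$ affects only running times. When stating them, we take $\pi$ and $\delta$ to be rational and the values $\rho(g,h;a)$ to be given, and we count arithmetic operations, exponentials and logarithms at unit cost. All our linear programs have rational data.

## 3 Our Approximation Guarantees

Let $\mathrm{OPT}^{\mathrm{PA}}_\delta$ be the infimum of the costs of partially adaptive algorithms with $\delta$-PAC-error. Define
$$R=\frac{\max_h\pi(h)}{\min_h\pi(h)}\in[1,\infty],\qquad \kappa=1+\log_{1/\delta}\min\{|H|,R\}.$$

**Theorem 1.** For every instance and every $\delta\in(0,1/4]$, a partially adaptive algorithm with $\delta$-PAC-error and cost
$$O(\Gamma\kappa)\cdot\mathrm{OPT}^{\mathrm{PA}}_\delta$$
can be constructed deterministically, in time polynomial in the input size and $\log(\Gamma/s)$. The hidden constant is absolute.

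For the uniform prior, $\kappa=1$. If $\delta\le|H|^{-c}$, then $\kappa\le1+1/c$ for every prior.

**Theorem 2.** In the same setting, a greedy algorithm that spends $O(|A||H|^2)$ operations per selected action achieves $\delta$-PAC-error with cost
$$O\big(\Gamma\kappa\log(2+\log_{1/\delta}|H|)\big)\cdot\mathrm{OPT}^{\mathrm{PA}}_\delta .$$

In the next theorem, an approximation counts as *efficient* if it lists the first $t$ actions of its sequence in time polynomial in the input size, $s^{-1}$, $\delta^{-1}$ and $t$.

**Theorem 3.** The following statements hold even for $1$-separated Bernoulli instances.

(a) Fix $\Gamma_0\ge6$ and $\kappa_0\ge3$. Unless $\mathrm P=\mathrm{NP}$, there is no efficient $(\Gamma_0\kappa_0/4800)$-approximation for instances with $\Gamma\le\Gamma_0$ and $\kappa\le\kappa_0$.

(b) Fix $\delta\in(0,1/4]$, and let all means lie in $\{1/16,15/16\}$. Unless $\mathrm P=\mathrm{NP}$, there is no efficient constant-factor approximation for arbitrary priors. If $\mathrm{NP}\not\subseteq\mathrm{ZTIME}(2^{n^\xi})$ for some $\xi>0$, there is no efficient $o(\log|H|/(\log\log|H|)^2)$-approximation.

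We add three remarks.

1. *Comparison with [12].* We have $\kappa\le1+\log_{1/\delta}|H|$, so Theorem 1 removes the whole factor $s^{-1}\log(s^{-1}|H|\log\delta^{-1})$ from Theorem 1 of [12], for every prior. For the uniform prior it removes the remaining factor as well.

2. *Tightness.* By Theorem 3(a), the bound $O(\Gamma\kappa)$ has the right order in both parameters at once.

3. *Larger errors.* Let $\delta\in(1/4,1/2)$. Interleave $q=O((1-2\delta)^{-2})$ copies of a $\delta$-PAC-error algorithm, wait until all of them stop, and take a majority vote. By Hoeffding's inequality this gives $\mathrm{OPT}^{\mathrm{PA}}_{1/4}\le q^2\,\mathrm{OPT}^{\mathrm{PA}}_\delta$. Theorems 1 and 2 thus extend to all $\delta$ bounded away from $1/2$. (The analysis in [12, Proposition 1] also assumes $\delta\le1/4$.)

Section 4 gives the algorithms and Section 5 gives the hardness result. The appendices contain the full proofs.

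## 4 Partially Adaptive Algorithm

Theorems 1 and 2 use the same outer algorithm (Algorithm 1). They differ in a subroutine, which we call a *$\beta$-block rule* (Definition 3). Both theorems follow from the next statement, proved in Appendix B.

**Proposition 1.** Let $\delta\in(0,1/4]$ and $\beta\ge1$. With any $\beta$-block rule, Algorithm 1 achieves $\delta$-PAC-error and has cost $O(\beta\Gamma\kappa)\cdot\mathrm{OPT}^{\mathrm{PA}}_\delta$.

**Background: Min-Sum Covering.** In a min-sum covering problem, one orders items so as to minimize the average time at which a requirement is met. A standard method [5, 14] concatenates blocks of geometrically growing length, each meeting as many requirements as it can. To use this method, we need a requirement for each hypothesis that is sufficient for stopping, nearly necessary for stopping, and easy to optimize.

**Challenge.** The requirement in [12] is that $h$ collect a fixed amount of divergence against each other hypothesis. There are two obstacles to getting a constant factor this way.

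1. Meeting all the pairwise thresholds is a set cover problem, and a generic rounding loses a logarithm.

2. A common threshold must be of order $\log(|H|/\delta)$ to support a union bound, and this can be wasteful. Take one Gaussian action with means $1/n,2/n,\dots,1$. For fixed $\delta$, $O(n^2)$ samples suffice, but the common threshold requires $\Omega(n^2\log n)$.

**Cover and Replay Algorithm.** A *design* is a vector $x\in\mathbb R_+^A$, and its size is $|x|=\sum_a x_a$. An integer design records how often each action is used. Define
$$D_{gh}(x)=\sum_{a\in A}x_a\,\rho(g,h;a),\qquad Z_h(x)=\sum_{g\ne h}e^{-D_{gh}(x)}.$$
Each $Z_h$ is nonincreasing in every coordinate.

**Definition 2.** An integer design $N$ **covers** $h$ if $Z_h(N/8)\le\delta$.

We compare integer designs with fractional ones. Put $\varepsilon=2\delta^4$, and for $B>0$ let
$$u(B)=\min_{x\ge0,\ |x|\le B}\ \pi\{h:Z_h(x)>\varepsilon\}.$$
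By monotonicity, the minimum is attained by a design of size exactly $B$.

**Definition 3.** A **$\beta$-block rule** takes a set $W\subseteq H$ and an integer $B\ge1$. It returns an integer design $N$ such that $|N|\le\beta B$ and
$$\pi\{h\in W: N\text{ does not cover }h\}\le 2u(B)+\pi(W)/8 .$$

Each phase of the algorithm replays the entire sequence so far and then appends a new block. The replay doubles the evidence for the hypotheses already covered, which controls the tail of the stopping time.

> **Algorithm 1: Cover and Replay**
>
> *Construction.* Let $\sigma^{-1}$ be the empty sequence and let $W_{-1}=H$. For $k=0,1,2,\dots$:
>
> 1. Let $N$ be the output of the block rule on $(W_{k-1},4^k)$. If $W_{k-1}=\emptyset$, take $N=0$.
> 2. Add $\lfloor4^k/|A|\rfloor$ to every coordinate of $N$.
> 3. Let $\sigma^k$ consist of two copies of $\sigma^{k-1}$, followed by the actions of $N$ in any order.
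> 4. Let $C_k$ be the vector of action counts of $\sigma^k$. Let $W_k$ be the set of hypotheses that $C_k$ does not cover.
>
> Let $\sigma$ be the infinite sequence that has every $\sigma^k$ as a prefix.
>
> *Execution.* Perform the actions of $\sigma$ in order. At the end of each prefix $\sigma^k$, compute the likelihoods of all hypotheses from all outcomes so far. If some $h\notin W_k$ attains the maximum likelihood over $H$, stop and return $h$.

We use two block rules.

*The LP rule.* Round each nonzero $\rho(g,h;a)$ up to a power of two, and define $\hat D$ from the rounded values. Then $D\le\hat D\le2D$. Let $J=\lceil\log_3(|H|/\varepsilon)\rceil$, and solve
$$
\begin{aligned}
\min\quad&\sum_{h\in W}\pi(h)(1-y_h)\\
\text{s.t.}\quad&z_{gh}\ge3^{-j}\big((j+1)y_h-\hat D_{gh}(x)\big)&&h\in W,\ g\in H\setminus\{h\},\ j=0,\dots,J,\\
&\sum_{g\ne h}z_{gh}\le\varepsilon y_h&&h\in W,\\
&|x|=B,\quad x\ge0,\quad z\ge0,\quad 0\le y\le1 .
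\end{aligned}
$$
The first two families of constraints linearize the condition $Z_h(x/y_h)\le\varepsilon$. Let $G=\{h\in W:y_h\ge1/2\}$.

- If $B\ge|A|$, return $N_a=\lceil40x_a\rceil$.
- Otherwise, let $N$ count $45B$ independent draws from the distribution $x/B$. Fix the draws one at a time, each time minimizing the conditional expectation of $\sum_{h\in G}\pi(h)Z_h(N/8)$.

*The greedy rule.* Let $\psi_h(N)=\ln(Z_h(N/8)/\delta^2)$ and $\omega=\ln(4+2\log_{1/\delta}|H|)$. Start from $N=0$ and take $\lceil72\omega\rceil B$ steps. Each step adds one copy of an action that maximizes
$$\mathrm{Score}(a;N)=\sum_{h\in W\text{ not covered by }N}\pi(h)\,\frac{\psi_h(N)-\psi_h(N+\mathbf 1_a)}{\psi_h(N)},$$
where $\mathbf 1_a$ is the unit vector of $a$.

**Proposition 2.** The LP rule is a $45$-block rule. The greedy rule is a $\lceil72\omega\rceil$-block rule.

Appendix C proves this and bounds the running times. Together with Proposition 1, it gives Theorems 1 and 2.

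**Proof Sketch for Proposition 1.** Let $k(h)$ be the least $k$ with $h\notin W_k$. Under a true hypothesis $g$, the error is at most $\sum_{h\ne g}\exp(-D_{gh}(C_{k(h)}))$. The terms of this sum refer to different times, and $g$ need not be covered at any of them. We bound the sum by the triangle inequality: hypotheses that are close to $g$ are close to one another, which prevents the earliest of them from being covered.

The cost analysis has three steps.

(A) The cover times are controlled by the fractional designs:
$$\sum_h\pi(h)4^{k(h)}\le 2+12\sum_{k\ge0}4^ku(4^k).$$

(B) The algorithm stops soon after the true hypothesis is covered:
$$\mathbb E_h[T]\le3(\beta+1)4^{k(h)}\quad\text{for all }h.$$

(C) The fractional designs give a lower bound on the optimum:
$$\sum_{k\ge0}4^ku(4^k)\le448\,\Gamma\kappa\,\mathrm{OPT}^{\mathrm{PA}}_\delta,\qquad\text{and}\qquad \mathrm{OPT}^{\mathrm{PA}}_\delta\ge1/4 .$$

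Together they yield
$$\sum_h\pi(h)\mathbb E_h[T]\le3(\beta+1)\big(8+12\cdot448\,\Gamma\kappa\big)\,\mathrm{OPT}^{\mathrm{PA}}_\delta. \tag{1}$$

Step (C) is the main one. Fix a correct algorithm and a time $t$. Call $h$ *fast* if its expected stopping time is at most $t/4$, and *slow* otherwise. Under any $g$, the wrong answers are disjoint events of total probability at most $\delta$. So $g$ contributes little to the sums $Z_h$ of all the fast hypotheses *combined*. By symmetry of $D$, the fast hypotheses then contribute little to any one $Z_h$. A fast $h$ can thus have large $Z_h$ only because of slow hypotheses, and we charge its prior mass to them. The prior matters only in this charging step.

## 5 Hardness of Approximation

We now show that the loss for skewed priors cannot be avoided.

**Background: Set Cover.** A set cover instance is a family of sets whose union is a universe $X$ of size $m$. Let $k^*$ be the least number of sets that cover $X$. We use two results. The first builds on [10, 18].

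**Theorem 4.** (i) [9, Corollary 1.5] For every $\alpha>0$, it is NP-hard to approximate set cover within $(1-\alpha)\ln m$.

(ii) [10] If $\mathrm{NP}\not\subseteq\mathrm{ZTIME}(2^{n^\xi})$ for some $\xi>0$, then for some $c>0$ no polynomial-time algorithm approximates set cover within $\ln m-c(\ln\ln m)^2$.

**Our Reduction.** Add all singletons to the family. This does not change the problem, since a singleton can be replaced by any set containing it. Fix an integer $\gamma\ge1$ and put $\eta=4^{-\gamma-1}$. Define an ASHT instance $\mathcal I_\gamma$ as follows.

- The hypotheses are $H=X\cup\{h_0\}$. The prior is $\pi(i)=m^{-3}$ for $i\in X$, and $\pi(h_0)=1-m^{-2}$.
- The actions are the sets. Action $a$ returns $\mathrm{Ber}(1-\eta)$ if the true hypothesis is an element of $a$, and $\mathrm{Ber}(\eta)$ otherwise.

Every nonzero KL divergence equals $(1-2\eta)\ln\frac{1-\eta}{\eta}\in[1,3\gamma]$. Every nonzero $\rho$ equals $1-2\sqrt{\eta(1-\eta)}\ge1/2$. Hence $\mathcal I_\gamma$ is $1$-separated and satisfies Assumption 1 with $\Gamma=6\gamma$.

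**Analysis.** An algorithm cannot confidently return $h_0$ until its actions cover $X$. Conversely, given a cover of size $k^*$, about $\gamma^{-1}\log(k^*/\delta)$ repetitions of each set suffice. This overhead is much smaller than $\log m$ when $k^*$ and $\delta^{-1}$ are small. When $k^*$ is large, the greedy set cover algorithm already beats $\ln m$. Appendix D turns these observations into the following statement.

**Proposition 3.** Let $m$ be sufficiently large. Let $L$ be an integer with $\max\{\gamma,\log_2\log_2m\}\le L\le\log_2m$, and let $2^{-L}\le\delta\le1/4$. Suppose we are given the first $\lceil m\ln m\rceil$ actions of an $r$-approximate algorithm for $(\mathcal I_\gamma,\delta)$, where $r\le\gamma\ln m/(128L)$. Then we can find, in polynomial time, a set cover of size at most
$$k^*\cdot\max\{\tfrac12\ln m,\ \ln m-L\ln2+2\}.$$

*Proof of Theorem 3.* Set cover with bounded $m$ is solvable in polynomial time, so assume that $m$ is large.

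For (a), let $\gamma=\lfloor\Gamma_0/6\rfloor\ge\Gamma_0/12$ and $K=\lfloor\kappa_0\rfloor-1\ge\max\{2,\kappa_0/2\}$. Take $L=\lceil\log_2(m+1)/K\rceil$ and $\delta=2^{-L}$. Then $\Gamma\le\Gamma_0$ and $\kappa\le1+K\le\kappa_0$, and $\delta^{-1}$ is polynomial in $m$. Since $(\ln m)/L\to K\ln2$ and $(\ln2)/128>1/200$, for large $m$ we have
$$\frac{\Gamma_0\kappa_0}{4800}\le\frac{\gamma K}{200}\le\frac{\gamma\ln m}{128L}.$$
By Proposition 3, the assumed algorithm would approximate set cover within $(1-\frac1{2K})\ln m$. By Theorem 4(i), this implies $\mathrm P=\mathrm{NP}$.

For (b), take $\gamma=1$ and keep $\delta$ fixed. The same choice of $L$ rules out the factor $K/200$ for every $K\ge2$. Now take $L=\lceil2c(\ln\ln m)^2\rceil$, with $c$ from Theorem 4(ii). For large $m$, a factor $(\ln m)/(128L)$ would approximate set cover within $\ln m-c(\ln\ln m)^2$. Since $|H|=m+1$, the last claim follows. ∎

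## 6 Conclusions

The best polynomial-time approximation factor for partially adaptive ASHT is $\Theta(\Gamma\kappa)$, unless $\mathrm P=\mathrm{NP}$. For the noise models of [12], it is constant when the prior is uniform or the error is polynomially small. Our constants are large and not optimized, and we have not tested the algorithms numerically. We make no claim about the fully adaptive or total-error versions.

Our hard instances have a skewed prior, and the reduction relies on the sequence being deterministic. We leave open whether the factor $\Gamma$ is needed for the uniform prior, and whether random sequences allow a better dependence on $\kappa$.

## Appendix A. Prerequisite: Hellinger Distance

We use two elementary facts about designs.

- **(F1)** For fixed $x$, the map $(g,h)\mapsto\sqrt{D_{gh}(x)}$ is symmetric and satisfies the triangle inequality. Indeed, it is the $L^2$ distance between $(\sqrt{x_ap_{g,a}/2})_{a\in A}$ and $(\sqrt{x_ap_{h,a}/2})_{a\in A}$.
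- **(F2)** For $c\ge1$ we have $Z_h(cx)\le Z_h(x)^c$. This holds because $\sum_i v_i^c\le(\sum_i v_i)^c$ for nonnegative $v_i$.

We also need the standard time-uniform form of the Bhattacharyya bound. For a fixed infinite sequence of actions, let $\Lambda_h(t)$ be the likelihood under $h$ of the first $t$ outcomes.

**Lemma 1.** If $C$ is the count vector of the first $t_0$ actions, then
$$\mathbb P_g\big[\Lambda_h(t)\ge\Lambda_g(t)\text{ for some }t\ge t_0\big]\le e^{-D_{gh}(C)}.$$

*Proof.* Under $g$, the process $Y_t=\sqrt{\Lambda_h(t)/\Lambda_g(t)}$ is a product of independent nonnegative factors. The $i$-th factor has mean $1-\rho(g,h;\sigma_i)\le e^{-\rho(g,h;\sigma_i)}$. So $Y_t$ is a nonnegative supermartingale with $\mathbb E_g[Y_{t_0}]\le e^{-D_{gh}(C)}$. Ville's maximal inequality gives $\mathbb P_g[\sup_{t\ge t_0}Y_t\ge1]\le\mathbb E_g[Y_{t_0}]$. ∎

**Examples.** If $dP/dQ\le V$, then $\mathrm{KL}(P,Q)\le(2+\ln V)\int(\sqrt{dP}-\sqrt{dQ})^2$; see [4]. For Bernoulli means in $[\eta,1-\eta]$, this gives $\Gamma=4+2\ln(1/\eta)$.

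For unit-variance Gaussians with means $\theta$ and $\theta'$, put $v=(\theta-\theta')^2/8$. Then $\mathrm{KL}=4v$ and $\rho=1-e^{-v}\ge v/(1+v)$. Hence $\Gamma=4+\Delta^2/2$ suffices when $|\theta-\theta'|\le\Delta$.

## Appendix B. Proof of Proposition 1

Let $\rho_{\min}$ be the smallest nonzero value of $\rho$. By Assumption 2 and line 2 of Algorithm 1,
$$W_k=\emptyset\quad\text{whenever}\quad\lfloor4^k/|A|\rfloor\ge8\ln(|H|/\delta)/\rho_{\min}. \tag{2}$$
So every $k(h)$ is finite. Also $C_k\ge2C_{k-1}$ coordinatewise, so the sets $W_k$ are decreasing, and $h\in W_k$ exactly when $k<k(h)$.

### B.1 Error Analysis

The next lemma is a counting argument in the spirit of local entropy bounds [3]. The additional difficulty here is that each hypothesis is measured at its own cover time.

**Lemma 2.** For every $g\in H$, we have $\sum_{h\ne g}\exp(-D_{gh}(C_{k(h)}))\le2\delta^2$.

*Proof.* List the hypotheses other than $g$ as $h_1,h_2,\dots$, so that $r_j:=D_{gh_j}(C_{k(h_j)})$ is nondecreasing in $j$.

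Fix $j$. Let $h$ be a member of $\{h_1,\dots,h_j\}$ with the smallest $k(h)$, and put $C=C_{k(h)}$. For each $i\le j$ we have $C\le C_{k(h_i)}$, and hence $D_{gh_i}(C)\le r_i\le r_j$.

The set $\{g,h_1,\dots,h_j\}\setminus\{h\}$ has $j$ members. By (F1), each member $f$ satisfies $D_{fh}(C)\le4r_j$. Since $C$ covers $h$,
$$\delta\ge Z_h(C/8)\ge j\,e^{-r_j/2}.$$
Thus $e^{-r_j}\le\delta^2/j^2$. The lemma follows from $\sum_jj^{-2}<2$. ∎

Let $g$ be the true hypothesis. The algorithm can return $h\ne g$ only if $\Lambda_h(t)\ge\Lambda_g(t)$ at some time $t\ge|C_{k(h)}|$. By Lemmas 1 and 2, it returns a wrong hypothesis with probability at most $2\delta^2\le\delta$. By Lemma 4 below, it stops almost surely. It therefore achieves $\delta$-PAC-error.

### B.2 Cost Analysis

We prove Steps (A), (B) and (C) in order.

**Lemma 3 (Step A).** $\sum_h\pi(h)4^{k(h)}\le2+12\sum_{k\ge0}4^ku(4^k)$.

*Proof.* Every member of $W_k$ lies in $W_{k-1}$ and is left uncovered by the output of the block rule in phase $k$. By Definition 3,
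$$\pi(W_k)\le2u(4^k)+\pi(W_{k-1})/8 .$$
Let $S=\sum_{k\ge0}4^k\pi(W_k)$, which is finite by (2). Let $Q=\sum_{k\ge0}4^ku(4^k)$. Multiplying the recurrence by $4^k$ and summing gives $S\le2Q+(1+4S)/8$. Hence $S\le4Q+1/4$.

Finally, $4^{k(h)}=1+3\sum_{k<k(h)}4^k$. Therefore $\sum_h\pi(h)4^{k(h)}=1+3S\le2+12Q$. ∎

**Lemma 4 (Step B).** $\mathbb E_h[T]\le3(\beta+1)4^{k(h)}$ for every $h$.

*Proof.* Let $\ell_k=|C_k|$. We have $\ell_k\le2\ell_{k-1}+(\beta+1)4^k$, so $\ell_k\le2(\beta+1)4^k$ by induction.

Write $k=k(h)$ and let $j\ge0$. If $T>\ell_{k+j}$, then some $g\ne h$ has a larger likelihood than $h$ at time $\ell_{k+j}$. By Lemma 1, the bound $C_{k+j}\ge2^jC_k$, and (F2),
$$\mathbb P_h[T>\ell_{k+j}]\le Z_h(C_{k+j})\le Z_h(C_k/8)^{8\cdot2^j}\le4^{-8\cdot2^j}.$$
Consequently,
$$\mathbb E_h[T]\le\ell_k+\sum_{j\ge0}\ell_{k+j+1}\,4^{-8\cdot2^j}\le2(\beta+1)4^k\Big(1+\sum_{j\ge0}4^{\,j+1-8\cdot2^j}\Big)\le3(\beta+1)4^k.\qquad∎$$

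For Step (C), fix any partially adaptive algorithm $(\sigma^*,T^*)$ with $\delta$-PAC-error and finite cost. Put $t_h=\mathbb E_h[T^*]$.

**Lemma 5.** Let $t>0$, and let $x^t$ count the first $\lfloor t\rfloor$ actions of $\sigma^*$. Put
$$F=\{h:4t_h\le t\},\qquad w_{gh}=\exp\big(-2\Gamma D_{gh}(x^t)\big).$$
Then, for every $g\in H$,
$$w_{gh}\le\delta^{1/5}\ \text{ for all }h\in F\setminus\{g\},\qquad\text{and}\qquad\sum_{h\in F\setminus\{g\}}w_{gh}\le1 .$$

*Proof.* Let $\mathcal E_h$ be the event that the algorithm stops by time $t$ and returns $h$. These events are disjoint, and they are determined by the first $\lfloor t\rfloor$ outcomes. Put $q_h=\mathbb P_g[\mathcal E_h]$. The error guarantee under $g$ gives $\sum_{h\ne g}q_h\le\delta$.

Let $h\in F\setminus\{g\}$. By Markov's inequality, $p_h:=\mathbb P_h[\mathcal E_h]\ge1-\frac14-\delta\ge\frac12$.

By independence and Assumption 1, the KL divergence between the laws of the first $\lfloor t\rfloor$ outcomes under $h$ and under $g$ is at most $\Gamma D_{gh}(x^t)$. Write $\mathrm{kl}(p,q)$ for the divergence between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$; it is increasing in $p$ for $p\ge q$. The data-processing inequality [8] gives
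$$\Gamma D_{gh}(x^t)\ge\mathrm{kl}(p_h,q_h)\ge\mathrm{kl}(\tfrac12,q_h)=-\tfrac12\ln\big(4q_h(1-q_h)\big).$$
So $w_{gh}\le4q_h(1-q_h)$. Summing over $h\in F\setminus\{g\}$ gives at most $4\delta\le1$.

Each term is also at most $4\delta(1-\delta)$, which is at most $\delta^{1/5}$. To see this, note that $4\delta^{4/5}(1-\delta)$ is increasing on $(0,1/4]$ and equals $(243/256)^{1/5}<1$ at $\delta=1/4$. ∎

**Lemma 6.** For every $B>0$, we have $u(B)\le2\,\pi\{h:168\,\Gamma\kappa\,t_h>B\}$.

*Proof.* Apply Lemma 5 with $t=B/(42\Gamma\kappa)$. The set in the statement is then $U=H\setminus F$. Let $x=42\Gamma\kappa\,x^t$. Then $|x|\le B$ and $e^{-D_{gh}(x)}=w_{gh}^{21\kappa}$.

Write $M=\min\{|H|,R\}$, so that $\delta^{\kappa}=\delta/M$. Since $21\kappa\ge1+20\kappa$, the two conclusions of Lemma 5 give
$$\sum_{h\in F\setminus\{g\}}e^{-D_{gh}(x)}\le\delta^{4\kappa}\sum_{h\in F\setminus\{g\}}w_{gh}\le\frac{\delta^4}{M}\qquad\text{for every }g\in H. \tag{3}$$

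For $h\in F$, let $V_h=\sum_{g\in U}e^{-D_{gh}(x)}$. Since $D$ is symmetric, (3) also bounds the contribution of $F\setminus\{h\}$ to $Z_h(x)$. Hence
$$Z_h(x)\le\delta^4+V_h\qquad(h\in F).$$
Summing (3) over $g\in U$ gives
$$\sum_{h\in F}V_h\le|U|\,\delta^4/M. \tag{4}$$

Let $F'=\{h\in F:V_h>\delta^4\}$. Every $h\in F\setminus F'$ has $Z_h(x)\le2\delta^4=\varepsilon$, so $u(B)\le\pi(U)+\pi(F')$. It remains to show that $\pi(F')\le\pi(U)$.

- If $M=|H|$, then (4) shows that $F'$ is empty.
- If $M=R$, then (4) gives $|F'|\le|U|/R$. Hence $\pi(F')\le|U|\max_h\pi(h)/R=|U|\min_h\pi(h)\le\pi(U)$. ∎

**Proof of Step (C).** By Lemma 6,
$$\sum_{k\ge0}4^ku(4^k)\le2\sum_h\pi(h)\sum_{k\ge0:\ 4^k<168\Gamma\kappa t_h}4^k\le2\cdot\frac43\cdot168\,\Gamma\kappa\sum_h\pi(h)t_h=448\,\Gamma\kappa\sum_h\pi(h)t_h.$$

Next, suppose that $4t_h<1$ for some $h$. Apply Lemma 5 with $t\in(4t_h,1)$ and any $g\ne h$. Then $x^t=0$, so $1=w_{gh}\le\delta^{1/5}$, a contradiction. Hence $t_h\ge1/4$ for every $h$.

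Taking the infimum over $(\sigma^*,T^*)$ proves Step (C). Inequality (1) follows, and with it Proposition 1. ∎

## Appendix C. Proof of Proposition 2

Both rules rely on the following inequality, which applies because $\rho\le1$:
$$e^{-v/8}\le\frac1{1+v/8}\le1-\frac v9\qquad(0\le v\le1). \tag{5}$$
Throughout this appendix, $x^*$ is a design of size $B$ that attains $u(B)$.

### C.1 The LP Rule

**Lemma 7.** An optimal LP solution satisfies $\pi(W\setminus G)\le2u(B)$. Moreover, $Z_h(5x)\le\delta/8$ for every $h\in G$.

*Proof.* We first extend $x^*$ to a feasible solution. For $h\in W$ with $Z_h(x^*)\le\varepsilon$, set $y_h=1$ and $z_{gh}=e^{-D_{gh}(x^*)}$. The constraints for $h$ hold, because $1+v\le e^v$ gives
$$3^{-j}\big(j+1-\hat D_{gh}(x^*)\big)\le3^{-j}e^{\,j-\hat D_{gh}(x^*)}\le e^{-D_{gh}(x^*)}.$$
For every other $h\in W$, set $y_h=0$ and $z_{gh}=0$. This shows that the LP value is at most $u(B)$.

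Now let $(x,y,z)$ be optimal. Each $h\in W\setminus G$ contributes at least $\pi(h)/2$ to the objective, which proves the first claim.

Let $h\in G$ and $g\ne h$. Put $v=\hat D_{gh}(x)/y_h$, so that $v\le4D_{gh}(x)$. Since $e^5>3^4$, we have $e^{-5D_{gh}(x)}\le3^{-v}$.

- If $v>J$, then $3^{-v}\le\varepsilon/|H|$.
- If $v\le J$, the constraint with $j=\lceil v\rceil$ gives $z_{gh}/y_h\ge3^{-j}\ge3^{-v-1}$.

In both cases, $e^{-5D_{gh}(x)}\le3z_{gh}/y_h+\varepsilon/|H|$. Summing over $g$ gives $Z_h(5x)\le4\varepsilon=8\delta^4\le\delta/8$. ∎

We now analyze the rounding. If $B\ge|A|$, then $|N|\le40B+|A|\le41B$ and $N/8\ge5x$. By Lemma 7, $N$ covers all of $G$.

If $B<|A|$, let $b_{gh}=\sum_a(x_a/B)e^{-\rho(g,h;a)/8}$. By (5), $b_{gh}\le1-D_{gh}(x)/(9B)$. For $45B$ independent draws,
$$\mathbb E\big[e^{-D_{gh}(N)/8}\big]=b_{gh}^{45B}\le e^{-5D_{gh}(x)}.$$
By Lemma 7, the potential $\Phi=\sum_{h\in G}\pi(h)Z_h(N/8)$ therefore has expectation at most $\delta\,\pi(W)/8$.

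Suppose the draws fixed so far have count vector $N'$, and $i$ draws remain. The conditional expectation of $\Phi$ is then
$$\sum_{h\in G}\pi(h)\sum_{g\ne h}e^{-D_{gh}(N')/8}\,b_{gh}^{\,i}.$$
It is computable in polynomial time, and the rule never increases it. So the final $N$ has $\Phi\le\delta\,\pi(W)/8$. Each uncovered $h\in G$ contributes at least $\delta\pi(h)$ to $\Phi$. The uncovered members of $G$ thus have mass at most $\pi(W)/8$.

In both cases $|N|\le45B$, and the uncovered members of $W$ have mass at most $2u(B)+\pi(W)/8$. ∎

### C.2 The Greedy Rule

Let $\lambda=\ln(1/\delta)\ge\ln4$ and $\beta=\lceil72\omega\rceil$. A hypothesis $h$ is uncovered exactly when $\psi_h(N)>\lambda$. Let $W'$ be the set of members of $W$ that are uncovered at the end. We bound the total score of the $\beta B$ selected actions from both sides.

*Lower bound.* Consider one step, with current design $N$. Let $h\in W$ be uncovered, and suppose $Z_h(x^*)\le\varepsilon$. Define a distribution on $H\setminus\{h\}$ by
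$$\nu(g)=e^{-D_{gh}(N)/8}/Z_h(N/8).$$
By (5) and $-\ln(1-v)\ge v$,
$$\psi_h(N)-\psi_h(N+\mathbf 1_a)=-\ln\mathbb E_{g\sim\nu}\big[e^{-\rho(g,h;a)/8}\big]\ge\tfrac19\,\mathbb E_{g\sim\nu}[\rho(g,h;a)].$$
Averaged over $a\sim x^*/B$, the right side becomes $\mathbb E_\nu[D_{gh}(x^*)]/(9B)$. By Jensen's inequality and $Z_h(N/8+x^*)\le\varepsilon\le\delta^2$,
$$\mathbb E_\nu[D_{gh}(x^*)]\ge-\ln\mathbb E_\nu\big[e^{-D_{gh}(x^*)}\big]=\ln\frac{Z_h(N/8)}{Z_h(N/8+x^*)}\ge\psi_h(N).$$
So $h$ contributes at least $\pi(h)/(9B)$ to the average score. Such hypotheses have total mass at least $\pi(W')-u(B)$, and all other terms of the score are nonnegative. The selected action scores at least the average. Summing over the steps, the total score is at least $\beta(\pi(W')-u(B))/9$.

*Upper bound.* Fix $h\in W$. Initially $\psi_h\le\ln|H|+2\lambda$. One step lowers $\psi_h$ by at most $1/8$. So after the last step in which $h$ contributes to the score, $\psi_h>\lambda-1/8\ge\lambda/2$.

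For $\psi\ge\psi'>0$ we have $(\psi-\psi')/\psi\le\ln(\psi/\psi')$. By telescoping, the total contribution of $h$ is at most
$$\pi(h)\ln\frac{\ln|H|+2\lambda}{\lambda/2}=\pi(h)\,\omega .$$
The total score is therefore at most $\omega\,\pi(W)$.

Comparing the two bounds gives $\pi(W')\le u(B)+9\omega\,\pi(W)/\beta\le u(B)+\pi(W)/8$. ∎

### C.3 Running Time

By Assumption 1, $\rho_{\min}\ge s/\Gamma$. By (2), the block rule is called in only $O(\log(|A|\,\Gamma s^{-1}\ln(|H|/\delta)))$ phases. Later phases consist of the replay and the padding in line 2. The outputs of these calls therefore describe the whole sequence $\sigma$.

Each LP has $O(|A|+|H|^2)$ variables and $O(|A|+|H|^2J)$ constraints. Its coefficients have bit length polynomial in the input size and $\log(\Gamma/s)$. The rounding fixes fewer than $45|A|$ draws. This gives the running time in Theorem 1.

For Theorem 2, maintain the values $e^{-D_{gh}(N)/8}$. One score then takes $O(|H|^2)$ operations, so one greedy step takes $O(|A||H|^2)$.

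## Appendix D. Proof of Proposition 3

We first show that a small cover gives a cheap algorithm, and then that a cheap algorithm gives a small cover.

**Lemma 8.** If $k^*\le2^L$, then $\mathrm{OPT}^{\mathrm{PA}}_\delta\le8k^*L/\gamma$ on $\mathcal I_\gamma$.

*Proof.* A *$q$-vote* on a set $a$ repeats the action $q$ times. The vote is *positive* if at least half of the outcomes are $1$. It is *wrong* if it misreports whether the true hypothesis is an element of $a$. A wrong vote needs at least $q/2$ flipped outcomes, so its probability is at most $2^q\eta^{q/2}=2^{-\gamma q}$.

Fix an optimal cover. Let $q_1=\lceil(2L+2)/\gamma\rceil$ and $q_2=\lceil4\log_2m\rceil$. Consider the following partially adaptive algorithm.

1. Take a $q_1$-vote on each set of the cover. If no vote is positive, return $h_0$.
2. Take a $q_2$-vote on each set of the cover. If no vote in this stage is positive, return $h_0$.
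3. Take a $q_2$-vote on each singleton. Return an element whose vote is positive, or $h_0$ if there is none.

If no vote is wrong, the answer is correct. Stage 1 contains a wrong vote with probability at most $k^*2^{-2L-2}\le2^{-L-2}$. Each of stages 2 and 3 contains one with probability at most $m\cdot m^{-4}$. Since $2^L\le m$, the error is at most $2^{-L-2}+2m^{-3}\le2^{-L}\le\delta$.

Under $h_0$, stage 2 is reached with probability at most $2^{-L-2}\le1/(4\log_2m)$, and stage 3 with probability at most $m^{-3}$. The other hypotheses have total mass $m^{-2}$, and stages 2 and 3 together use at most $2mq_2$ actions. For large $m$, the cost is therefore at most
$$k^*q_1+\frac{k^*q_2}{4\log_2m}+\frac{q_2}{m^2}+\frac{2q_2}{m}\le k^*(q_1+3).$$
Finally, $q_1+3\le(2L+2)/\gamma+4\le8L/\gamma$, because $L\ge\gamma\ge1$. ∎

**Lemma 9.** If $(\sigma,T)$ has $\delta$-PAC-error and finite cost $C$ on $\mathcal I_\gamma$, then the first $\lfloor8C\rfloor$ actions of $\sigma$ cover $X$.

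*Proof.* Since $\pi(h_0)\ge1/2$, we have $4\,\mathbb E_{h_0}[T]\le8C$. Apply Lemma 5 with $t=8C$, so that $h_0\in F$. For every $i\in X$ we get $w_{ih_0}<1$, and hence $D_{ih_0}(x^t)>0$. So one of the first $\lfloor t\rfloor$ actions contains $i$. ∎

**Proof of Proposition 3.** Compute two candidates. The first is the shortest prefix of the given actions that covers $X$, if there is one. The second is the output of the greedy set cover algorithm. Return the smaller one.

Suppose $k^*\le2^L$. By Lemmas 8 and 9, the sequence has a covering prefix of length at most
$$64\,r\,k^*L/\gamma\le\tfrac12k^*\ln m .$$
This prefix lies within the given actions, because $k^*\le m$.

Suppose $k^*>2^L$. Each greedy step covers at least a $1/k^*$ fraction of the uncovered elements. After $\lceil k^*\ln(m/k^*)\rceil$ steps, at most $k^*$ elements remain, and each further step covers at least one of them. The greedy cover thus has size at most
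$$k^*\big(\ln(m/k^*)+2\big)\le k^*(\ln m-L\ln2+2).\qquad∎$$
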